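# Conformal Clustering Below the Bayes Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence set for a cluster label must sometimes contain several labels when its error level is below the Bayes risk $R^*$. The guarantees of conformal clustering lose a term proportional to the error of an estimated label posterior, so they are useful at such levels only if that error is $o(R^*)$. We show that this accuracy is attainable from unlabeled data with no parametric model for the clusters or the noise. The clusters may be well-separated connected sets of any shape. The noise may have any stretched-exponential tail, and it may be skewed, anisotropic and different at every location. Our estimator has error $o(R^*)$ once the sample size exceeds $1/R^*$ by a polylogarithmic factor. It attains the Bayes risk with the exact constant and yields conformal sets that are valid, and asymptotically as small as the oracle's, at levels below $R^*$. When each cluster has its own uniformly log-concave noise law, the minimax error is $R^*/\log(1/R^*)$ up to an iterated logarithm. With polynomial tails, error $o(R^*)$ is impossible at every sample size.

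## 1 Introduction

A clustering is more useful when it says which of its assignments are in doubt. Hur, Nath and Allen [7] expressed this doubt through conformal confidence sets for the latent label, and proved asymptotic validity for correctly specified parametric mixtures. Nath, Hur and Allen [10] then gave a weighted procedure whose loss of coverage is at most the total variation error of an estimated label posterior. Their experiments include nonlinear clusters such as moons and circles. They leave open when the posterior of such clusters can be estimated.

The difficulty is the accuracy required. Perfect hard assignments already estimate the posterior with total variation error $R^*$, while reporting no doubt at all. A useful estimator must do better than that. It has to divide the density among the clusters in the sparse region where their tails overlap. Without a model for those tails, the division is not even identifiable.

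To our knowledge, existing theory does not reach this accuracy without such a model. The analyses of spectral embeddings of nonparametric mixtures [13, 6] locate most of the embedded points, but do not resolve the ambiguous ones. The optimality results [9, 4] for Gaussian mixtures concern hard labels and determine the exponent of the error. Nonparametric components are identifiable under regularity and separation conditions [1], and can be estimated when they are Gaussian convolutions [2]. Even then, the components cannot be learned at a polynomial rate [14].

We use a local property of light tails. Far from its center, a light-tailed density is nearly exponential over short distances, and smoothing multiplies a steep exponential by a large factor. Its value can therefore be recovered from its smoothed values with *small* coefficients, even when its slope is unknown. Applied to provisional soft labels, this operation nearly preserves the true posterior and contracts errors. Iterating it turns hard labels on the dense cores of the clusters into calibrated probabilities between them.

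**Our Contribution.** First, we estimate the posterior with error $o(R^*)$, uniformly over a class in which the shapes and the noise laws are both nonparametric (Theorem 2). Second, we prove a lower bound that nearly matches our rate for cluster-specific log-concave noise and rules out such a result for polynomial tails (Theorem 1). Third, we obtain valid and asymptotically optimal conformal sets at levels below the Bayes risk (Theorem 3). This answers the question of [10] in the regime of large separation.

Several ingredients have precedents. Propagating labels by repeated smoothing is standard [16], and Bonis and Oudot [3] define soft memberships by random walks to cluster cores. Our cores are of the DBSCAN type [5]. Exponential approximation of tails is classical in extreme value theory [11]. The simplest case of our update resembles the geometric extrapolation of Terrell and Scott [15], and Lemma 3 uses the filter-sharpening polynomials of Kaiser and Hamming [8].

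## 2 Conformal Clustering by Tail Extrapolation: Coverage Guarantees

### 2.1 Problem Formulation

We observe independent copies of $X\in\mathbb R^d$, whose label $Y^*\in[K]$ is latent. Following [7, 10], we seek a set-valued rule $\hat{\mathcal C}$ such that, for a new observation,
$$
\mathbb P\big(\hat\sigma(Y^*)\in\hat{\mathcal C}(X)\big)\ge 1-\alpha. \tag{1}
$$
Here $\hat\sigma$ is the permutation of $[K]$ that maximizes coverage given the data.

**Definition 1 (Nonparametric cluster model).** Fix $d\ge1$, $K\ge2$, $A\ge1$ and $\beta\ge0$. A latent position $U\sim G$ lies in $M=M_1\cup\dots\cup M_K$, and $Y^*=k$ when $U\in M_k$. Given $U=u$, the observation $X$ has density $q_u=e^{-\psi_u}$. The class $\mathcal P_\Delta$ consists of the models satisfying (A1) and (A2).

* **(A1)** The $M_k$ are compact connected subsets of the ball $B(0,\Delta^A)$. The smallest distance between two of them lies in $[\Delta,A\Delta]$. For every $u\in M$, $G(B(u,\Delta^{-\beta}))\ge\Delta^{-A}$.
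* **(A2)** Let $t=|x-u|$. For $t\le1$, $|\psi_u(x)|\le A$. For $t\ge1$, $\psi_u$ is $C^2$ and
$$
(x-u)\cdot\nabla\psi_u(x)\ge t^\beta/A,\qquad |\nabla\psi_u(x)|\le At^{\beta-1},\qquad \|\nabla^2\psi_u(x)\|\le At^{\beta-2}.
$$

For $\beta>1$, the subclass $\mathcal P^{\rm hom}_\Delta$ also requires that each cluster has a single log-concave noise law:

* **(A3)** For $u\in M_k$, $\psi_u(x)=\psi^{(k)}(x-u)$, where $\psi^{(k)}$ is convex and $\nabla^2\psi^{(k)}(w)\succeq |w|^{\beta-2}I/A$ for $|w|\ge1$.

**Remark 1.** Lengths are measured in units of the noise level. Take any fixed disjoint compact connected shapes on which the mass of small balls is at least a power of the radius. Points, moons, circles and solid bodies qualify, and their dimensions may differ. As the noise level tends to zero, the rescaled model satisfies (A1) with $\Delta\to\infty$. Condition (A2) covers Gaussian noise ($\beta=2$), radial Laplace noise ($\beta=1$), heavier Weibull-type tails, and skewed or anisotropic variants. It assumes no relation between the noise laws at different positions.

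Write
$$
p_k=\int_{M_k}q_u\,dG(u),\qquad p=\sum_kp_k,\qquad \eta_k=p_k/p,\qquad r=p-\max_kp_k .
$$
Thus $\eta$ is the label posterior and $R^*=\int r$ is the Bayes risk. The error of an estimate $\hat\eta$ is
$$
\mathcal E(\hat\eta)=\min_\sigma\int\|\hat\eta(x)-\sigma\circ\eta(x)\|_1\,p(x)\,dx ,
$$
where $\sigma$ permutes coordinates. Put $H=\Delta^\beta$. For $\beta>0$ we have $H\asymp\log(1/R^*)$; see (5). Throughout, $c,C>0$ depend only on $(d,K,A,\beta)$ and may change from line to line. We always assume that $\Delta$ exceeds a constant depending on the same parameters.

### 2.2 Prelude: Consistency and Its Limitations

If $\alpha\ge R^*$, the Bayes classifier satisfies (1) with singletons. If $\alpha<R^*$, no rule that returns singletons does. To justify confidence sets at a level such as $R^*/10$, we therefore want
$$
\mathbb E\,\mathcal E(\hat\eta)/R^*\to0 .
$$
Our first result limits how small this ratio can be. In particular, ordinary consistency at fixed $\Delta$ is impossible.

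**Theorem 1 (Limits of identification).** *Let $\beta\ge0$, and let $A$ be sufficiently large in terms of $d,K,\beta$. There are two models in $\mathcal P_\Delta$, and in $\mathcal P_\Delta^{\rm hom}$ if $\beta>1$, that give $X$ the same law and have the following properties at every sample size.*

1. *Every estimator has $\mathbb E\,\mathcal E(\hat\eta)\ge cR^*/H$ in at least one of them.*
2. *Let $K=2$, and let $\alpha$ be the Bayes risk of the second model, so that singletons are valid there. Every procedure with $\mathbb E|\hat{\mathcal C}(X)|\le1$ has miscoverage at least $(1+c/H)\alpha$ in the first model.*

All proofs are deferred to the appendices. Polynomial tails correspond to $\beta=0$ and $H=1$, so their relative error cannot vanish. We now show that it does vanish for every $\beta>0$.

### 2.3 A Tail-Extrapolation Construction

Let $\kappa$ be the uniform density on a centered ball of radius $h$, and let $\kappa_j$ be its $j$-fold convolution. If $q_u$ were exactly exponential near $x$, then $\kappa_j*q_u(x)=y_u^j\,q_u(x)$ for some number $y_u$. Hence
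$$
\kappa_j*p_k(x)\approx\int_{M_k}y_u^j\,q_u(x)\,dG(u).
$$
The smoothed values are approximately the moments of a positive measure, and $p_k(x)$ is its total mass. Every polynomial that vanishes at zero and is at most one gives a lower bound on this mass. We take the best such bound, with a penalty for the curvature of $\psi_u$.

For $b\in\mathbb R^N$ let $\Pi_b(y)=\sum_{j=1}^Nb_jy^j$, and define
$$
\mathcal B=\big\{b:\ |b_j|\le2^{-j}/16\ \text{ for all }j,\quad \Pi_b(y)\le1\ \text{ for all }y\ge0\big\},
$$
$$
F(V)=\max_{b\in\mathcal B}\ \sum_{j=1}^N\big(b_j-\tau j^2|b_j|\big)V_j,\qquad V\in[0,\infty)^N .
$$
This is a convex program in $N$ variables, and $F\ge0$ because $0\in\mathcal B$. The bound on the coefficients will make the iteration a contraction. The tuning parameters are a small constant $\gamma$ and
$$
h=C_1\Delta/H,\qquad \tau=C_2/H,\qquad N=\lceil\log H\rceil,\qquad T=\lceil C_3H\rceil .
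$$
The constants $\gamma,C_1,C_2,C_3$ depend only on the class and are fixed in Appendix A.

**Algorithm 1 (Conformal Clustering by Tail Extrapolation).**

*Input:* unlabeled training and calibration samples, each of size $n$, and a level $\alpha\in[1/n,1)$.

1. Split the training sample into batches $I_0,\dots,I_T$ of size $m=\lfloor n/(T+1)\rfloor$.
2. Keep each point of $I_0$ that has at least $m\Delta^{-A}/4$ other points of $I_0$ within distance $\gamma\Delta/2$. The *cores* $\mathcal K_1,\dots,\mathcal K_K$ are the connected components of the union of the closed balls of radius $2\gamma\Delta$ around the kept points. If there are not exactly $K$ components, let $\hat\eta$ be uniform and go to Step 4.
3. Let $f_0$ be uniform. For $t=1,\dots,T$, let $f_t(x)$ put all its mass on $k$ if $x\in\mathcal K_k$. Elsewhere set
$$
f_{t,k}(x)\propto F(V_k(x)),\qquad V_{k,j}(x)=\frac1m\sum_{i\in I_t}\kappa_j(x-X_i)\,f_{t-1,k}(X_i),
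$$
normalized over $k$, with the zero vector normalized to the uniform one. Set $\hat\eta=f_T$.
4. For each calibration point $X_i'$, draw $\tilde Y_i\sim\mathrm{Cat}(\hat\eta(X_i'))$ and $W_i\sim\mathrm{Unif}[0,1]$. Let $\hat q$ be the $\lfloor\alpha(n+1)\rfloor$-th smallest of the pairs $(\hat\eta_{\tilde Y_i}(X_i'),W_i)$ in lexicographic order.
5. Return $\hat{\mathcal C}(x)=\{k:(\hat\eta_k(x),W)\ge\hat q\}$, with a fresh uniform $W$ for each test point.

**Remark 2.** Step 2 can be replaced by any hard clustering of $I_0$ that supplies cores satisfying (6) with comparable probability. Steps 4 and 5 are the equal-weight case of the procedure of [10], with randomized ties. The weights are equal because the calibration labels are drawn from $\hat\eta$ itself.

The following is our main result.

**Theorem 2 (Posterior estimation below the Bayes risk).** *Let $\beta>0$. For every $n$ and every model in $\mathcal P_\Delta$,*
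$$
\mathbb E\,\mathcal E(\hat\eta)\le \frac{C}{H^{c}}\,R^*+\frac{H^C}{n}. \tag{2}
$$
*For every model in $\mathcal P_\Delta^{\rm hom}$, the same estimator satisfies*
$$
\mathbb E\,\mathcal E(\hat\eta)\le \frac{C\log H}{H}\,R^*+\frac{H^C}{n}. \tag{3}
$$

Suppose that $nR^*\ge H^{C+1}$. Then the relative error vanishes uniformly over $\mathcal P_\Delta$. The excess risk of $\arg\max_k\hat\eta_k$ is at most $\mathcal E(\hat\eta)$, so this unsupervised classifier has risk $(1+o(1))R^*$ after relabeling. Together, (3) and Theorem 1 determine the minimax relative error on $\mathcal P^{\rm hom}_\Delta$, for large $A$, up to the factor $\log H\asymp\log\log(1/R^*)$.

Let $\mathsf S(a)$ be the smallest expected size of a possibly randomized set-valued rule with miscoverage at most $a$, when the joint law of $(X,Y^*)$ is known.

**Theorem 3 (Coverage and size).** *Let $\bar e$ be the right side of (2), or of (3) on $\mathcal P^{\rm hom}_\Delta$. Then*
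$$
\mathbb P\big(\hat\sigma(Y^*)\in\hat{\mathcal C}(X)\big)\ge1-\alpha-\bar e .
$$
*Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta^{-1}\big(\bar e/\alpha+2/\sqrt{n\alpha}\big)$,*
$$
\mathbb E\big[\,|\hat{\mathcal C}(X)|\ \big|\ \text{data}\,\big]\le\mathsf S\big((1-\delta)\alpha\big).
$$

When $\bar e\le\delta\alpha$, running the algorithm at level $(1-\delta)\alpha$ gives (1) with no loss term. If $nR^*\ge H^{C+1}$, one can let $\delta\to0$ for every $\alpha\ge H^{-c/2}R^*$, with $c,C$ as in (2). This range contains every fixed fraction of the Bayes risk. Supervised split conformal prediction also needs about $1/\alpha$ observations to return a nontrivial set. At levels $\alpha\asymp R^*$, our unlabeled sample is larger by only a polylogarithmic factor.

## 3 Discussion

For well-separated clusters with light tails, unlabeled data determine the uncertainty of the labels to first order, although the model is not identifiable. This supplies the posterior estimate that conformal clustering needs for nonlinear clusters.

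The results have limits. The dimension is fixed, the separation is large, and the tuning uses the parameters of the class. We have not optimized the constants or tested the method numerically, and we do not determine the best exponent $c$ in (2). The theorems concern Algorithm 1 and make no claim about the spectral pipelines used in the experiments of [10].

## Appendix A. Theory of Tail Extrapolation

In this appendix $\beta>0$, so every fixed power of $\Delta$ is a fixed power of $H$. Write $s=H/\Delta$, $L=\log H$, $\rho_k(x)=\mathrm{dist}(x,M_k)$ and $\rho=\min_k\rho_k$.

### A.1 Cluster Cores

Integrating (A2) along rays gives $ct^\beta-C\le\psi_u(x)\le C(1+t^\beta)$. With (A1), this yields
$$
c\Delta^{-A}e^{-C\rho_k^\beta}\le p_k\le Ce^{-c\rho_k^\beta},\qquad \mathbb P(|X-U|>t\mid U)\le Ce^{-ct^\beta}. \tag{4}
$$
Consequently
$$
e^{-CH}\le R^*\le e^{-cH}. \tag{5}
$$
For the lower bound, integrate $r\ge\min(p_k,p_l)$ over a unit ball midway between the two closest clusters. For the upper bound, classify by the nearest $M_k$.

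Using (4) and (5), fix three constants:

* $\gamma\le1/8$, so that $p_k$ is the largest cluster density on $\{\rho_k\le4\gamma\Delta\}$;
* $B_0\ge1$, so that $\mathbb P(|X-U|>B_0\Delta)\le e^{-H}R^*$;
* $C_3$, so that $2^{-T}\le R^*/H$.

**Lemma 1.** *For each $k$, $\mathbb P(\rho_k(X)\le3\gamma\Delta,\ Y^*\ne k)\le Ce^{-cH}R^*$. If $m\ge4\Delta^A$, then with probability at least $1-H^C/m$, Step 2 returns $K$ cores that, after relabeling, satisfy*
$$
\{\rho_k\le\gamma\Delta\}\subset\mathcal K_k\subset\{\rho_k\le3\gamma\Delta\}. \tag{6}
$$

*Proof.* Let $u\in M\setminus M_k$, $\rho_k(x)\le3\gamma\Delta$ and $|x-u|\le B_0\Delta$. Set $x'=u+(1-\gamma/B_0)(x-u)$. Then $\rho_k(x')\le4\gamma\Delta$. Since $|x-u|\ge\Delta/2$, (A2) gives $q_u(x)\le e^{-cH}q_u(x')$. The map $x\mapsto x'$ has constant Jacobian, so the first probability is at most
$$
Ce^{-cH}\,\mathbb P(\rho_k(X)\le4\gamma\Delta,\ Y^*\ne k)+e^{-H}R^* .
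$$
The Bayes rule errs on the event in this display, which proves the first claim.

Take a $\gamma\Delta/4$-net of $M$ with at most $H^C$ points. By (A1) and (4), the ball of radius $\gamma\Delta/4$ around each net point has probability at least $\frac34\Delta^{-A}$. Also $\mathbb P(\rho(X)>\gamma\Delta/2)\le\Delta^{-A}/8$. By Chernoff bounds, the following hold except with probability $H^Ce^{-cm\Delta^{-A}}\le H^{C'}/m$:

* each of these balls contains at least $m\Delta^{-A}/2$ points of $I_0$;
* fewer than $m\Delta^{-A}/4$ points of $I_0$ have $\rho>\gamma\Delta/2$.

The points in these balls are then kept, so every point of $M$ is within $\gamma\Delta/2$ of a kept point. Every kept point has $\rho\le\gamma\Delta$. Thus the union in Step 2 lies between $\{\rho\le\gamma\Delta\}$ and $\{\rho\le3\gamma\Delta\}$, and each of its balls meets $M$. The $M_k$ are connected and their $3\gamma\Delta$-neighborhoods are disjoint, so (6) follows. ∎

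### A.2 Technical Lemmas

Let $\mathcal D=\{\gamma\Delta\le\rho\le B_0\Delta\}$. Its volume is at most $H^C$, and $p\ge e^{-CH}$ on it. Define two negligible density levels,
$$
\vartheta=\frac{R^*}{H(1+\mathrm{vol}\,\mathcal D)},\qquad \omega=e^{-H}R^*\inf_{\mathcal D}p .
$$
Then $\vartheta\ge H^{-C}R^*$ and $\omega<\vartheta/K$, and $\omega\le e^{-H}p$ on $\mathcal D$. Since $\omega\ge e^{-CH}$, we can fix $B_1\ge B_0$ so that $q_u(x')\le\omega$ whenever $|x'-u|\ge B_1\Delta/2$.

Fix $x\in\mathcal D$ for the rest of this appendix. Call $u\in M$ *near* if $|x-u|\le B_1\Delta$. For near $u$, put $g_u=-\nabla\psi_u(x)$. By (A2),
$$
cs\le|g_u|\le Cs,\qquad \|\nabla^2\psi_u\|\le CH/\Delta^2\ \text{ on }B(x,\gamma\Delta/2). \tag{7}
$$
Let $y_u=\int\kappa(z)e^{g_u\cdot z}dz$, a smooth increasing unbounded function of $h|g_u|$. Fix $C_1$ so that $y_u\ge400$ for all near $u$. Then also $y_u\le\bar y$ for a constant $\bar y$.

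For $j\le N$, the kernel $\kappa_j$ is even and supported in a ball of radius $jh\le\gamma\Delta/2$. Taylor's formula and (7) give
$$
\kappa_j*q_u(x)=y_u^j\,q_u(x)\,e^{O(j^2/H)}.
$$
Fix $C_2$ so that
$$
\big|\kappa_j*q_u(x)-y_u^jq_u(x)\big|\le\tau j^2\,\kappa_j*q_u(x). \tag{8}
$$
For large $\Delta$ we have $\tau N^2\le1/2$. Hence $\kappa_j*q_u(x)\le2\bar y^jq_u(x)$. The coefficient bounds in $\mathcal B$ also give
$$
|F(V)-F(V')|\le\frac18\sum_j2^{-j}|V_j-V_j'| . \tag{9}
$$
Let $F_k=F\big((\kappa_j*p_k(x))_{j\le N}\big)$. We now suppress the argument $x$.

**Lemma 2.** *For $j\le N$, $\kappa_j*p_k\le H^Cp_k+\omega$. If $b\in\mathcal B$ and $\Pi_b$ has degree at most $D$, then*
$$
-\omega\le p_k-F_k\le\int_{\{u\in M_k\text{ near}\}}\big(1-\Pi_b(y_u)+\tau D^2\bar y^D\big)\,q_u\,dG(u)+2\omega .
$$

*Proof.* Positions that are not near contribute at most $\omega$ to $p_k$ and to each $\kappa_j*p_k$. This gives the first claim, since $2\bar y^N\le H^C$. By (9), deleting these positions changes $F_k$ by at most $\omega$. For near $u$, (8) and $\sum_j|b_j|\le1/16$ give
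$$
\big(\Pi_b(y_u)-\tau D^2\bar y^D\big)q_u\ \le\ \sum_j\big(b_j-\tau j^2|b_j|\big)\,\kappa_j*q_u\ \le\ \Pi_b(y_u)\,q_u\ \le\ q_u .
$$
Integrate over near $u\in M_k$. Use the upper bound for every element of $\mathcal B$, and the lower bound for the given $b$. ∎

**Lemma 3.** *For every $k$, $|F_k-p_k|\le CH^{-c}p_k+2\omega$.*

*Proof.* Give polynomials the submultiplicative norm $\|\sum_ja_jy^j\|=\sum_j2^j|a_j|$. Let $J=\lceil\bar y\rceil$ and
$$
Q_0(y)=1-\Big(1-\frac y{100J}\Big)^J .
$$
Then $Q_0(0)=0$ and $\|Q_0\|\le e^{1/50}-1\le1/40$. On $[400,\bar y]$ we have $0\le1-Q_0\le e^{-4}\le1/40$.

For an integer $\nu\ge1$, let
$$
\Gamma(z)=\sum_{i=\nu+1}^{2\nu+1}\binom{2\nu+1}{i}z^i(1-z)^{2\nu+1-i}.
$$
The binomial theorem gives $1-\Gamma(z)=\Gamma(1-z)$. If $z$ is a number or a polynomial with $\|z\|\le1/40$, then
$$
\|\Gamma(z)\|\le4^\nu\,40^{-\nu-1}(41/40)^\nu\le2^{-\nu}/40 .
$$
So $Q=\Gamma(Q_0)$ satisfies $Q(0)=0$, $\|Q\|\le1/40$, and $|1-Q|\le2^{-\nu}$ on $[400,\bar y]$.

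Take $\Pi=1-(1-Q)^2$. Then $\Pi(0)=0$, $\Pi\le1$ everywhere, and $\|\Pi\|\le2/40+1/1600<1/16$. Also $1-\Pi\le4^{-\nu}$ on $[400,\bar y]$. The degree is at most $D=2J(2\nu+1)$. Choose $\nu=\lfloor c'\log H\rfloor$, with $c'$ so small that $D\le N$ and $D^2\bar y^D\le\sqrt H$. The coefficients of $\Pi$ then lie in $\mathcal B$, and Lemma 2 gives the claim. ∎

**Lemma 4.** *Assume (A3) and $r(x)\ge\vartheta$. Then $|F_k-p_k|\le C(L/H)\,p_k+C\vartheta$ for every $k$.*

*Proof.* Call $u$ *active* if $q_u(x)\ge\vartheta/K$. Active positions are near and satisfy $\psi_u(x)\le v+CL$, where $v=\log(1/R^*)$. The two largest cluster densities at $x$ are at least $\vartheta/K$, so there is an active $u'\in M_l$ for some $l\ne k$. If $M_k$ has no active position, then $p_k\le\vartheta$ and $0\le F_k\le p_k+\omega$, which suffices. Otherwise, we show that the active positions of $M_k$ have almost the same slope.

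*A barrier.* Let $u\in M_k$ be active and $x'\in B(x,\gamma\Delta/2)$. By (A2) and (A3), moving $x'$, $u$ or $u'$ by at most $1/H$ changes the corresponding densities by a bounded factor. Integrating $\min(p_k,p_l)$ over $B(x',1/H)$ and using (A1) gives
$$
R^*\ge H^{-C}\min\{q_u(x'),q_{u'}(x')\}.
$$
Equivalently,
$$
\max\{\psi_u(x'),\psi_{u'}(x')\}\ge v-CL . \tag{10}
$$

*Active positions have almost equal density.* Let $n_u=g_u/|g_u|$. Move from $x$ a distance $C'L/s$ in the direction $n_{u'}$. For a large constant $C'$, (7) shows that $\psi_{u'}$ falls below the right side of (10), while $\psi_u$ changes by $O(L)$. Hence $|\psi_u(x)-v|\le CL$.

*They have almost equal directions.* Let $a=n_u+n_{u'}$, so that $n_u\cdot a=n_{u'}\cdot a=|a|^2/2$. For a small constant $c'$, (7) shows that moving from $x$ to $x+c'\Delta a$ lowers both $\psi_u$ and $\psi_{u'}$ by at least $cH|a|^2$. By (10), $|a|^2\le CL/H$. Thus any two active $u_1,u_2\in M_k$ satisfy
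$$
|\psi_{u_1}(x)-\psi_{u_2}(x)|\le CL,\qquad |n_{u_1}-n_{u_2}|\le C\sqrt{L/H}. \tag{11}
$$

*They are close to each other.* Let $w=u_1-u_2$ and $z=\sqrt H\,|w|/\Delta$. The function $\psi^{(k)}$ is convex. Its Hessian is at least $cH\Delta^{-2}I$ on a fixed fraction of the segment from $x-u_1$ to $x-u_2$, at either end. Therefore
$$
\psi_{u_2}(x)\ge\psi_{u_1}(x)-g_{u_1}\cdot w+cz^2,\qquad \psi_{u_1}(x)\ge\psi_{u_2}(x)+g_{u_2}\cdot w+cz^2 .
$$
By (11), both $g_{u_1}\cdot w$ and $-g_{u_2}\cdot w$ are at least $cz^2-CL$. If this number is positive, divide by the respective gradient norms and add. This gives
$$
cz^2-CL\le Cs\,(n_{u_1}-n_{u_2})\cdot w\le C\sqrt L\,z .
$$
In either case $z\le C\sqrt L$. By (7) and (A3), $|g_{u_1}-g_{u_2}|\le Cs\sqrt{L/H}$. Since $hs=C_1$, it follows that $|y_{u_1}-y_{u_2}|\le C\sqrt{L/H}$.

Finally, fix an active $u_1\in M_k$ and apply Lemma 2 to $\Pi(y)=1-(1-y/y_{u_1})^2$. Its coefficients lie in $\mathcal B$ because $y_{u_1}\ge400$. We have $1-\Pi(y_u)\le CL/H$ for active $u\in M_k$, and $1-\Pi(y_u)\le C$ for all near $u$. Inactive positions contribute at most $\vartheta$ to $p_k$. The claim follows. ∎

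## Appendix B. Proofs

### B.1 Proof of Theorem 1

Let $q\propto\exp\{-(1+|w|^2)^{\beta/2}\}$ if $\beta>0$, and $q\propto(1+|w|^2)^{-d}$ if $\beta=0$. Let $\mathbf e$ be the first coordinate vector and $s=H/\Delta$. The first model has equally likely point clusters at $(k-\frac32)\Delta\mathbf e$, $k\in[K]$, and additive noise $\xi\sim q$. For large $A$ it satisfies (A1) and (A2) with room to spare, and likewise (A3) if $\beta>1$.

Use the coordinates $z_1=sx_1$ and $z_\perp=\sqrt H\,x_\perp/\Delta$. Put $q_0=q(\Delta\mathbf e/2)$ and $v_0=s^{-1}(\Delta/\sqrt H)^{d-1}$, so that $dx=v_0\,dz$. For $x_1>0$,
$$
|x+\Delta\mathbf e/2|^2\ge\Delta^2/4+(z_1+|z_\perp|^2)\Delta^2/H .
$$
For $\beta>0$, it follows that
$$
q(x+\Delta\mathbf e/2)\le Cq_0\exp\{-c(z_1+|z_\perp|^2)^{\min(1,\beta/2)}\}.
$$
For $\beta=0$, we have directly $q(x+\Delta\mathbf e/2)\le Cq_0(1+|z|^2)^{-d}$. Both bounds are integrable over $\{z_1>0\}$, so
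$$
R^*\le2\,\mathbb P(\xi_1>\Delta/2)\le Cq_0v_0 .
$$

Fix a nonzero smooth $\chi\ge0$ supported in $\{z_1>0,\ |z|<1/4\}$, and let $\varphi(x)=c_0H^{-1}q_0\chi(z)$. The second model has cluster densities $p_1-\varphi$ and $p_2+\varphi$, with the others unchanged. It gives $X$ the same law.

On the support of $\varphi$, we have $p_1\asymp p_2\asymp q_0$, and the distances to both centers are of order $\Delta$. For $j\le2$, the derivatives of order $j$ of $\log(1-\varphi/p_1)$ and $\log(1+\varphi/p_2)$ are $O(c_0s^j/H)$. So the gradients of the log densities change by $O(c_0\Delta^{-1})$ and their Hessians by $O(c_0\Delta^{\beta-2})$. The cluster weights change by $\int\varphi\le R^*=o(1)$. For small $c_0$, the second model therefore lies in the same class.

On this support $p_2$ is the largest cluster density. Hence the second Bayes risk is $R^*-\int\varphi$, and $\int\varphi\ge cR^*/H$. The two posteriors are at $L^1(p)$ distance $2\int\varphi$. For large $\Delta$ no relabeling reduces this distance, since any other labeling gives a distance of constant order. The triangle inequality proves part 1.

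For part 2, fix any alignment of $\hat{\mathcal C}$ that depends on the data. Its coverage in the first model is
$$
\mathbb E\sum_{k\in\hat{\mathcal C}(X)}\big(\eta_k(X)-\tfrac12\big)+\tfrac12\mathbb E|\hat{\mathcal C}(X)|\ \le\ \mathbb E\max_k\eta_k(X)=1-R^* .
$$
Since $\alpha=R^*-\int\varphi$, we have $R^*\ge(1+c/H)\alpha$. ∎

### B.2 Proof of Theorem 2

Let $\varepsilon=H^{-c}$ in general, with $c\le1$ as in Lemma 3, and let $\varepsilon=L/H$ under (A3). If $m<4\Delta^A$, then $n\le H^C$, and both bounds are trivial after enlarging $C$. Otherwise $1/m\le CH/n$.

By Lemma 1, failure of (6) contributes at most $H^C/m$ to the expected error. Condition on a batch $I_0$ for which (6) holds, and label the clusters accordingly. Let
$$
e_t=\mathbb E\int\|f_t-\eta\|_1\,p .
$$
We prove that
$$
e_t\le\tfrac12e_{t-1}+C\varepsilon R^*+H^C/m . \tag{12}
$$
Since $e_0\le2$ and $2^{-T}\le R^*/H$, iterating (12) proves the theorem.

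By Lemma 1 and the choice of $B_0$, the cores and the set $\{\rho>B_0\Delta\}$ contribute at most $Ce^{-cH}R^*$ to $e_t$. Every other $x$ lies in $\mathcal D$. Fix such an $x$.

*Step 1: comparison with an update from the true posterior.* Let $S_k=F(V_k(x))$. Let $S_k^\circ$ be the same quantity with $\eta$ in place of $f_{t-1}$, and put $Z_k=S_k^\circ-p_k$. Let $k^*$ maximize $p_k(x)$. Set $\lambda_{k^*}=r/p$, and $\lambda_k=1$ for $k\ne k^*$. Then $\sum_k\lambda_kp_k\le2r$.

Write $\mathcal N$ for normalization to a probability vector. For nonnegative vectors $a$ and $a'\ne0$,
$$
\|\mathcal N(a)-\mathcal N(a')\|_1\le2\|a-a'\|_1/\|a'\|_1 .
$$
Suppose that $\|Z\|_1\le p/2$. Then $\|S^\circ\|_1\ge p/2$, so
$$
p\,\|f_t-\mathcal N(S^\circ)\|_1\le4\|S-S^\circ\|_1,\qquad p\,|\mathcal N(S^\circ)_k-\eta_k|\le2|Z_k|+2\eta_k\|Z\|_1 .
$$
The $\ell^1$ distance between two probability vectors is at most twice its part from the coordinates $k\ne k^*$. Therefore, in all cases,
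$$
p\,\|f_t-\eta\|_1\le4\|S-S^\circ\|_1+8\sum_k\lambda_k|Z_k|+2p\,\mathbf 1\{\|Z\|_1>p/2\}. \tag{13}
$$

*Step 2: contraction.* By (9),
$$
\|S-S^\circ\|_1\le\frac18\sum_j2^{-j}\,\frac1m\sum_{i\in I_t}\kappa_j(x-X_i)\,\|f_{t-1}(X_i)-\eta(X_i)\|_1 .
$$
The batch $I_t$ is independent of $f_{t-1}$, and each $\kappa_j$ integrates to one. So the first term of (13) has expected integral at most $e_{t-1}/2$.

*Step 3: bias.* Write $Z_k=(F_k-p_k)+\zeta_k$, where $\zeta_k=S_k^\circ-F_k$. We have
$$
\sum_k|F_k-p_k|\le p/4,\qquad \sum_k\lambda_k|F_k-p_k|\le C(\varepsilon r+\vartheta). \tag{14}
$$
The first bound follows from Lemma 3 and $\omega\le e^{-H}p$. In the general case, the second also follows from Lemma 3. Under (A3), it follows from Lemma 4 if $r\ge\vartheta$, and from Lemma 3 if $r<\vartheta$.

*Step 4: sampling error.* The $j$-th argument of $F$ in $S_k^\circ$ is an average of $m$ independent terms with mean $\kappa_j*p_k$. Its variance is at most $\|\kappa\|_\infty\,(\kappa_j*p_k)/m$, and $\|\kappa\|_\infty\le H^C$. By Lemma 2, (9) and Minkowski's inequality,
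$$
\mathbb E\zeta_k^2\le\frac{H^C(p_k+\omega)}m,\qquad\text{and hence}\qquad \mathbb E|\zeta_k|\le\frac{p_k+\omega}H+\frac{H^{C+1}}m .
$$
With (14), the second term of (13) has expectation at most $C(\varepsilon r+\vartheta)+H^C/m$. By (14) and Chebyshev's inequality, the third has expectation at most
$$
2p\,\mathbb P(\|\zeta\|_1>p/4)\le\frac{32K}{p}\sum_k\mathbb E\zeta_k^2\le\frac{H^C}m .
$$

Integrate these bounds over $x$. Since $\int r=R^*$, $\vartheta\,\mathrm{vol}\,\mathcal D\le R^*/H$ and $\mathrm{vol}\,\mathcal D\le H^C$, we obtain (12). ∎

### B.3 Proof of Theorem 3

Condition on the training sample, and relabel the clusters by the permutation attaining $\mathcal E=\mathcal E(\hat\eta)$. For the test point, draw a synthetic label $\tilde Y\sim\mathrm{Cat}(\hat\eta(X))$. For any set-valued rule, the probabilities of missing $\tilde Y$ and of missing $Y^*$ differ by at most $\mathcal E$.

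Let $\hat\alpha=\mathbb P(\tilde Y\notin\hat{\mathcal C}(X)\mid\text{data})$, where the data include the draws in Step 4. The pairs in Step 4 are i.i.d. with an atomless law. Hence $\hat\alpha$ is distributed as the $\lfloor\alpha(n+1)\rfloor$-th smallest of $n$ independent uniform variables. In particular,
$$
\mathbb E\hat\alpha\le\alpha,\qquad \mathbb E|\hat\alpha-\alpha|\le\sqrt{\alpha/n}+1/n\le2\sqrt{\alpha/n}.
$$
The true conditional miscoverage is at most $\hat\alpha+\mathcal E$, and the alignment $\hat\sigma$ can only reduce it. Taking expectations and using Theorem 2 proves the coverage bound.

By Markov's inequality, $\hat\alpha-\mathcal E\ge(1-\delta)\alpha$ with the probability stated in the theorem. On this event, let $\mathcal C$ be any rule with true miscoverage at most $(1-\delta)\alpha$. It misses $\tilde Y$ with probability at most $\hat\alpha$.

We finish with the Neyman–Pearson argument of [12]. Let $\theta$ be the first coordinate of $\hat q$, which is almost surely positive. The set $\hat{\mathcal C}(x)$ contains every $k$ with $\hat\eta_k(x)>\theta$ and none with $\hat\eta_k(x)<\theta$. Conditionally on the data,
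$$
0\le\mathbb E\sum_k\big(\hat\eta_k(X)-\theta\big)\big(\mathbf 1\{k\in\hat{\mathcal C}(X)\}-\mathbf 1\{k\in\mathcal C(X)\}\big)\le\theta\,\big(\mathbb E|\mathcal C(X)|-\mathbb E|\hat{\mathcal C}(X)|\big).
$$
Taking the infimum over $\mathcal C$ proves the size bound. ∎
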